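# A Square-Root Law in the Cloud Period for Hierarchical Federated Learning with Mobile Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning (HFL), a user who changes cell during local training loses its update. Feng et al. bounded the non-convex convergence rate in this model. Their bound has an error floor caused by data heterogeneity, and it grows linearly in the cloud period $\kappa_2$. Later bounds for fixed users remove the floor but keep the linear growth. We show that mobility removes the linear growth too. Under the same access rule, and with no bound on heterogeneity, our algorithm replaces $\kappa_2$ in the noise-free part of the rate by $1+\sqrt{H\min\{\kappa_2,H\}/M}$ whenever this is smaller. Here $M$ is the number of users and $H$ is a contact time of the mobility chain. The main tool is a rejection rule that turns the correlated visits to one access point into exactly independent samples of the whole population. We also prove a lower bound for all randomized protocols. On well-populated networks it matches our rate, gradient noise included, within a factor $O(1+p\,t_{\rm rel})$, where $p$ is the staying probability and $t_{\rm rel}$ is the relaxation time.

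**Index Terms.** Hierarchical federated learning, user mobility, variance reduction, minimax rate.

## I. Introduction

Federated learning trains a model on data that remain on user devices [1]. Its hierarchical form [2] places edge access points (APs) between the users and the cloud. A user computes $\kappa_1$ stochastic gradients per edge round, and the APs reach the cloud once every $\kappa_2$ edge rounds. We write $B$ for the number of edge rounds, $T=\kappa_1B$ for the number of local iterations, $L$ for the smoothness constant, $\Delta$ for the initial gap and $\sigma^2$ for the gradient variance.

For fixed users, Wang et al. [3] bounded the expected squared gradient norm in terms of the data divergence within and between cells. Jiang and Zhu [4] added partial participation, and Fang et al. [5] removed the dependence on divergence by gradient correction. The bounds of [3], [5] require a step size $O(1/(L\kappa_1\kappa_2))$ and therefore contain the term $L\Delta\kappa_2/B$. They credit a whole cloud period with the progress of one gradient step. Methods that gain more from a communication round, such as [6], assume that the local Hessians are similar.

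Feng et al. [7] let users follow a Markov chain over the cells. A user stays in its cell for a round with probability $p$, and otherwise its update is lost. With equal weights and the best permitted step size, their main bound (Theorem 1 and Corollary 1, with $T$ counting local iterations as in their proof) is at least of order

$$
\frac{L\Delta\kappa_2}{pB}+\sqrt{\frac{L\Delta\sigma^2}{pMT}}+\epsilon_g^2+\epsilon_c^2, \tag{1}
$$

where $\epsilon_g$ and $\epsilon_c$ are the divergences between and within cells. Dong et al. [8] studied further how mobility amplifies divergence. Chen et al. [9] showed that mobility can reduce the divergence terms for convex losses when users may upload after a handover. Without a hierarchy, Even [10] obtained hitting-time rates for Markov sampling, and Sun et al. [11] corrected the bias caused by correlated participation.

Three obstacles stand between these results and the optimal rate. *First*, the users near an AP are the ones who shaped its current model, so their gradients are biased. *Second*, estimators based on gradient differences accumulate noise when only the variance of the gradients is bounded. *Third*, a lower bound must control all APs working in parallel on arbitrary messages. Our contributions address these in turn.

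- We prove that one AP can sample every user independently at a rate of order $1/H$, even when the cloud period is shorter than the mixing time (Lemma 1).
- We give an algorithm with no error floor and a square-root dependence on $\kappa_2$ (Theorem 1). It needs neither bounded gradients nor bounded divergence.
- We prove a lower bound for all protocols under the access rule of [7] (Theorem 2). The two bounds agree up to absolute constants when $p\,t_{\rm rel}=O(1)$. For exact gradients they also agree in a second regime, which includes slow users.

Several ingredients come from earlier work. Recursive gradient differences are due to SARAH and SPIDER [12], [13], and we use the descent inequality of PAGE [14]. Binary trees of such differences appear in private optimization [15], [16]. Lemma 1 is related to Broman's comparison of hidden Markov chains with product measures [17]. The lower bound builds on the chain constructions of [18], [19] and on the dependency graphs of [20]. Spreading each link of a chain over many components, so that every component is smooth, is the idea behind the finite-sum lower bound of Peng et al. [21]. What is new here is the sampling rule and the resulting upper and lower bounds on the cost of the hierarchy.

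## II. System Model

This section specifies the protocols we allow and the mobility process. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### A. Network Setup

There are $M$ users, $N\ge2$ APs and one cloud server. User $m$ holds a loss $F_m:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1M\sum_mF_m$. Training starts at $w^0$ and lasts $B=R\kappa_2$ edge rounds, where $R$ is an integer. Let $X_m^b$ be the AP of user $m$ at the start of round $b$.

A *protocol* is any randomized procedure of the following form.

1. In round $b$, user $m$ receives a message from AP $X_m^b$. It makes at most $\kappa_1$ adaptive stochastic gradient queries and prepares a reply.
2. The reply reaches that AP if and only if $X_m^{b+1}=X_m^b$. In that case we call $(m,b)$ an *upload*. Users keep no state between rounds.
3. After every $\kappa_2$ rounds, the APs exchange messages through the cloud. At the end, the cloud outputs a model $\hat w$.

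The error of a protocol is $\theta=\mathbb E\|\nabla f(\hat w)\|^2$. Algorithm 1 of [7] is a protocol. Its convergence criterion corresponds to outputting a uniformly random averaged iterate.

### B. User Mobility Model

The users follow independent Markov chains with transition matrix

$$P=pI+(1-p)Q,\qquad 0<p<1.$$

The stochastic matrix $Q$ has zero diagonal, is irreducible, and is reversible with respect to a distribution $\pi$. This covers the rule of [7], in which a departing user picks a neighboring cell uniformly, on every connected graph. We express the equilibrium assumption of [7] by starting each user from $\pi$. Remark 2 treats other initial placements.

Let $1=\beta_1>\beta_2\ge\dots\ge\beta_N\ge2p-1$ be the eigenvalues of $P$. Let $\phi_1\equiv1,\phi_2,\dots,\phi_N$ be corresponding eigenvectors, orthonormal in $L^2(\pi)$, so that $\sum_k\phi_k(i)^2=1/\pi_i$. Put

$$
t_{\rm rel}=\frac1{1-\beta_2},\qquad t_{\rm hit}(i)=\sum_{k\ge2}\frac{\phi_k(i)^2}{1-\beta_k}.
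$$

The second quantity is the mean time for a stationary user to reach AP $i$ [22]. Define the *contact times*

$$
H=t_{\rm rel}+\min_i\Big(t_{\rm hit}(i)+\frac1{p\pi_i}\Big),\qquad H_0=\frac1{p\max_i\pi_i}. \tag{2}
$$

We fix an AP $o$ attaining the minimum and call it the *hub*. Since $t_{\rm hit}(i)\le(1/\pi_i-1)t_{\rm rel}$,

$$H_0\le H\le(1+p\,t_{\rm rel})H_0. \tag{3}$$

## III. Thinned Dyadic Federated Learning

In our algorithm the hub runs gradient descent with an estimated gradient. Changes of the gradient over short stretches of the path are measured by the hub alone. Changes over long stretches are measured by the whole network. We assume that the servers know $P$, $L$, $\Delta$ and $\sigma$.

### A. Algorithm Description

*1) Local Update.* A user receives two points $x,x'$. It averages $\lfloor\kappa_1/2\rfloor$ fresh stochastic gradients at each point and replies with the first average minus the second.

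*2) Edge Update.* A deterministic schedule divides time into idle rounds, *network slots* of one round, and *hub slots* of two consecutive rounds. Put $\lambda=1/(64H)$, and let $\delta_o$ be the point mass at the hub. For each user the servers keep a distribution $\mu$ on the APs, initialized to the law of its starting position. They decide which uploads to accept as follows.

- In an idle round nothing is accepted, and $\mu\leftarrow\mu P$.
- In a network slot, an upload to any AP is accepted with probability $1/2$. If the user has an accepted upload, $\mu$ is unchanged. Otherwise $\mu\leftarrow\mu P'$, where $P'=(P-\frac p2I)/(1-\frac p2)$.
- In a hub slot, the user's *trial round* is the first round if $p\mu(o)\ge\lambda$, and the second round otherwise. The other round is idle for this user. In the trial round, an upload to the hub is accepted with probability $\lambda/(p\mu(o))$, using the current $\mu$. If the user has an accepted upload, $\mu\leftarrow\delta_o$. Otherwise

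$$\mu\leftarrow\frac{\mu P-\lambda\delta_o}{1-\lambda}. \tag{4}$$

A *measurement* of $(x,x')$ uses $\ell$ slots of one type. Its *rate* is $r=\lambda$ for hub slots and $r=p/2$ for network slots. If user $m$ has $n_m$ accepted uploads, with average $\bar z_m$, the result is

$$z=\frac1{M\rho}\sum_{m:\,n_m\ge1}\bar z_m,\qquad \rho=1-(1-r)^\ell. \tag{5}$$

*3) Cloud Update.* A network measurement begins at the next cloud exchange, which gives $x,x'$ to all APs. At the first exchange after its last slot, the cloud evaluates (5) and passes the result and the acceptance record to the hub. A network measurement thus takes at most $\ell+2\kappa_2$ rounds, while a hub measurement takes $2\ell$ rounds.

The schedule depends on one parameter $\tau\ge1$. For each level $h\ge0$ put $\tau_h=2^h\tau$. Level $h$ uses hub slots if $\tau_h<\kappa_2$ and network slots otherwise, and $r_h$ denotes its rate. With $\omega(z)=\min\{z,1/z\}^{1/2}$ and $\bar\kappa=\min\{\kappa_2,1/\lambda\}$, set

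$$
\ell_h=\Big\lceil\tau_h\max_{a\in\{\tau,\,\bar\kappa,\,2/p\}}\omega(\tau_h/a)\Big\rceil,\qquad
A=\frac1M\sum_{h\ge0}\frac{4^h}{e^{r_h\ell_h}-1}. \tag{6}
$$

**Algorithm 1** (Thinned dyadic federated learning)

1. Set $x_0=w^0$, $\eta=1/(L(1+\sqrt A))$ and $S=\max\{1,\lfloor B/(176\tau)\rfloor\}$.
2. Use the first $\lfloor R/2\rfloor\kappa_2$ rounds for a network measurement at $x_0$ alone, with no subtracted term. Call the result $v_0$.
3. For $s=1,\dots,S-1$:
   - Set $x_s=x_{s-1}-\eta v_{s-1}$, and let $2^h$ be the largest power of two dividing $s$.
   - Measure $(x_s,x_{s-2^h})$ with $\ell_h$ slots of the type of level $h$, obtaining $z_s$.
   - Set $v_s=v_{s-2^h}+z_s$.
4. Output a uniformly random point among $x_0,\dots,x_{S-1}$.

### B. Convergence Analysis

We use three assumptions.

- **(A1)** $f(w^0)-\inf f\le\Delta$.
- **(A2)** Every $\nabla F_m$ is $L$-Lipschitz.
- **(A3)** Each query uses a fresh sample, independent of the mobility, and returns an unbiased gradient with variance at most $\sigma^2$.

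We also write $G_0^2=\frac1M\sum_m\|\nabla F_m(w^0)\|^2$. The first lemma shows that the acceptance rule removes all correlation caused by mobility.

**Lemma 1.** *Suppose that each user's initial law $\mu^0$ satisfies $\sum_i(\mu^0(i)-\pi_i)^2/\pi_i\le\pi_o/1024$, as $\mu^0=\pi$ does. For every schedule, all acceptance probabilities are at most one. The events "user $m$ is accepted in slot $j$" are mutually independent over all $m$ and $j$. They have probability $\lambda$ in hub slots and $p/2$ in network slots.*

*Proof.* See Appendix A.

The iterates depend on the users' positions only through these events. In what follows, "the past" means the acceptance indicators and gradient samples of earlier slots.

**Lemma 2.** *Let $\kappa_1\ge2$. Given the past, a measurement of $(x,x')$ has mean $\nabla f(x)-\nabla f(x')$ and variance at most*

$$\frac{L^2\|x-x'\|^2}{M(e^{r\ell}-1)}+\frac{12\sigma^2}{M\kappa_1r\ell}. \tag{7}$$

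*The vector $v_0$ has mean $\nabla f(w^0)$. Its variance $V_0$ obeys (7) with $G_0^2$ in place of $L^2\|x-x'\|^2$.*

*Proof.* See Appendix B.

**Lemma 3.** *Let $\kappa_1,R\ge2$. Algorithm 1 finishes within $B$ rounds, and*

$$\theta\le\frac{2L\Delta(1+\sqrt A)}S+V_0+\frac{12\sigma^2}{M\kappa_1}\sum_{h\ge0}\frac1{r_h\ell_h}. \tag{8}$$

*Proof.* See Appendix C.

To state the rate, define

$$
\begin{aligned}
\Phi(a,a')={}&\frac{L\Delta}B\Big(1+\frac1{p\sqrt M}\Big)+\sqrt{\frac{L\Delta\sigma^2}{pMT}}\\
&+\min\Bigg\{\frac{L\Delta\kappa_2}B,\ \frac{L\Delta}B\sqrt{\frac{a\min\{\kappa_2,a\}}M}+\sqrt{\frac{a'L\Delta\sigma^2}{MT}}\Bigg\}.
\end{aligned} \tag{9}
$$

The first line consists of the familiar single-server rates for gradient descent, finite sums and stochastic gradients [13], [18], [19]. The second line is the cost of the hierarchy.

**Theorem 1.** *Assume (A1)–(A3) and $\kappa_1,R\ge2$. For a suitable $\tau$, Algorithm 1 satisfies*

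$$\theta\lesssim\min\{L\Delta,\Phi(H,H)\}+\frac{G_0^2}{M(e^{pB/6}-1)}. \tag{10}$$

*Proof.* See Appendix D.

**Remark 1.** Compared with (1), the floor $\epsilon_g^2+\epsilon_c^2$ has disappeared. Heterogeneity enters only through $G_0$, in a term that decays exponentially in $pB$. For exact gradients, the coefficient of $L\Delta/B$ falls from $\kappa_2/p$ to at most

$$1+\frac1{p\sqrt M}+\min\Big\{\kappa_2,\sqrt{\kappa_2H/M}\Big\}.$$

**Remark 2.** The users may instead start from any known placement, even one chosen according to their data. After $\lceil(t_{\rm rel}+1/p)\ln(32/\min_i\pi_i)\rceil$ idle rounds, the hypothesis of Lemma 1 holds. Indeed, the sum in that hypothesis starts below $1/\min_i\pi_i$ and contracts in each round by the factor $\max_{k\ge2}\beta_k^2\le e^{-2/(t_{\rm rel}+1/p)}$. Theorem 1 then applies from the next cloud exchange onward.

## IV. Limits of HFL with Mobile Users

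We now bound the error of every protocol from below. The bounds allow unlimited message sizes and unlimited computation, and they hold even if the servers know all trajectories in advance.

### A. Information Flow

An upload $(m',b')$ *precedes* an upload $(m,b)$ if the two are equal, or if $b'<b$ and either they go to the same AP or a cloud exchange lies between them. This relation is transitive. Since users keep no state, the queries made for an upload depend on the losses only through answers obtained for uploads that precede it.

A *plan* is a partition of the rounds into consecutive intervals, chosen as a function of the trajectories. For an integer $k\ge1$, a plan is *$k$-thin in uploads* if every upload is preceded by at most $k$ uploads of its own interval. It is *$k$-thin in users* if those preceding uploads always come from at most $k$ distinct users. The first property implies the second.

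Let $\theta^\star$ be the minimax error over all protocols and over all instances, in any dimension, that satisfy (A1)–(A3) and $G_0^2\le\sqrt M\,L\Delta$. On this class the last term of (10) is at most $6L\Delta/(p\sqrt MB)$, so it is absorbed by $\Phi$.

### B. Convergence Limits

**Lemma 4.** *Suppose that a plan has at most $I$ intervals in expectation.*

*(a) If it is $k$-thin in users and $64k\le M$, then $\theta^\star\gtrsim L\Delta/(I\sqrt k)$.*

*(b) If it is $k$-thin in uploads, then $\theta^\star\gtrsim\min\{L\Delta/I,\ \sigma^2/(k\kappa_1)\}$.*

*Proof.* See Appendix E.

**Theorem 2.** *Let $pB\ge1$ and $M\ge\max\{64,H_0\ln(eN)\}$. Then*

$$\theta^\star\gtrsim\min\{L\Delta,\Phi(H_0,H_0)\}.$$

*If in addition*

$$t_{\rm rel}\le\min\{\kappa_2,H/1024\}\quad\text{and}\quad M\ge H\ln(eN), \tag{11}$$

*then $\theta^\star\gtrsim\min\{L\Delta,\Phi(H,H_0)\}$.*

*Proof.* See Appendix F.

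The condition $M\ge H_0\ln(eN)$ says that the busiest AP receives at least $\ln(eN)$ uploads per round on average. Theorems 1 and 2, together with (3), give the following.

**Corollary 1.** *Let $\kappa_1,R\ge2$, $pB\ge1$ and $M\ge\max\{64,H_0\ln(eN)\}$. Then*

$$1\lesssim\frac{\theta^\star}{\min\{L\Delta,\Phi(H_0,H_0)\}}\lesssim\frac H{H_0}\le1+p\,t_{\rm rel}. \tag{12}$$

*If $\sigma=0$ and (11) holds, then, whatever the value of $p\,t_{\rm rel}$,*

$$\theta^\star\asymp\frac{L\Delta}B\Bigg(1+\frac1{p\sqrt M}+\sqrt{\frac{H\min\{\kappa_2,H\}}M}\Bigg). \tag{13}$$

## V. Performance Comparison

The comparisons in this section are analytical, under the hypotheses of Corollary 1.

### A. Impact of the Cloud Period

On the complete graph of cells, $t_{\rm rel}=\frac{N-1}{N(1-p)}$ and $H=\frac{N-1}{1-p}+\frac Np$. The table lists the bounds for exact gradients and tuned step sizes, with $p=1/2$ for mobile users.

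| Result | Users | Order of the bound |
|---|---|---|
| Feng et al. [7] | mobile | $L\Delta\kappa_2/B+\epsilon_g^2+\epsilon_c^2$ or larger |
| Wang et al. [3] | fixed | $L\Delta\kappa_2/B+\big(L\Delta(\kappa_2\epsilon_g+\epsilon_c)/B\big)^{2/3}$ |
| Fang et al. [5] | fixed | $L\Delta\kappa_2/B$ |
| This paper (optimal) | mobile | $\frac{L\Delta}B\big(1+\sqrt{N\min\{\kappa_2,N\}/M}\big)$ |

The cloud period can therefore be as long as the number of users per cell at only a constant-factor cost. In that range we improve all three earlier bounds by a factor of order $\kappa_2$. The same gain holds with noise when $\kappa_1$ is large, because the noise terms of (9) vanish as $\kappa_1$ grows. If instead $\sigma>0$ and only $B$ grows, the usual $T^{-1/2}$ term eventually dominates.

### B. Impact of the Staying Probability

Take the complete graph with $N\ge1024$, $1/(1-p)\le\kappa_2\le N$ and $M\ge H\ln(eN)$. Then (11) holds, and the cloud term in (13) has order

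$$\frac{L\Delta}B\sqrt{\frac{N\kappa_2}{p(1-p)M}}.$$

Fast users lose their uploads, while slow users bring little new data to a cell. The first effect was analyzed in [7], and the benefit of mixing in [9]. Both appear here in the minimax rate, whose cloud term is smallest for $p$ away from both $0$ and $1$.

### C. Impact of the Topology

For $p\le1/2$, the product $p\,t_{\rm rel}$ is at most the relaxation time of $Q$. On every fixed topology, (12) is then tight in all of $M,B,\kappa_1,\kappa_2,p,\sigma,L,\Delta$, up to a constant depending only on $Q$. On expander families the constant is also independent of $N$. On a square two-dimensional torus, hitting times are $O(N\log N)$ [22], so the gap is at most $O(\log N)$.

## VI. Conclusion

Mobility lets one AP sample the entire population, which reduces the cost of the cloud period from linear to square-root order. This is optimal in the regimes of Corollary 1. On large, slowly mixing topologies such as a long line, our bounds can still differ by a power of $N$. The algorithm needs a known, time-homogeneous, reversible chain. The lower bound does not cover users who carry state between cells, or classes restricted to very small heterogeneity.

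## Appendix

### A. Proof of Lemma 1

Fix a user, and suppose inductively that all acceptance probabilities so far were at most one. By Bayes' rule, $\mu$ is the conditional law of the user's position given its past acceptance indicators. We show that

$$\max\{\mu(o),(\mu P)(o)\}\ge\pi_o/64. \tag{14}$$

Since $H\ge1/(p\pi_o)$, we have $\lambda\le p\pi_o/64$. Thus (14) makes the next trial valid.

Let $\nu$ start at $\pi$ and undergo the same updates as $\mu$, except that (4) is replaced by $\nu\leftarrow\nu P$.

*Step 1: $\mu$ stays close to $\nu$ at the hub.* For $k\ge2$ put $\gamma_k=1-|\beta_k|$. Since $1+\beta_k\ge2p$, we have $1/\gamma_k\le\max\{1/(1-\beta_k),1/(2p)\}$. Hence

$$\gamma_k\ge\frac1H=64\lambda,\qquad\sum_{k\ge2}\frac{\phi_k(o)^2}{\gamma_k}\le t_{\rm hit}(o)+\frac1{2p\pi_o}\le H. \tag{15}$$

Write $\mu\phi_k=\sum_i\mu(i)\phi_k(i)$ and $d_k=\mu\phi_k-\nu\phi_k$. The stochastic matrices $P$ and $P'$ share the eigenvectors $\phi_k$, so $|\nu\phi_k|\le|\phi_k(o)|$ at all times. Every update other than (4) multiplies $d_k$ by a number in $[-1,1]$. Update (4) replaces $d_k$ by

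$$\frac{\beta_kd_k+\lambda(\beta_k\,\nu\phi_k-\phi_k(o))}{1-\lambda},$$

whose absolute value is at most $\big((1-\gamma_k)|d_k|+2\lambda|\phi_k(o)|\big)/(1-\lambda)$. All updates therefore preserve the inequality

$$|d_k|\le|\mu^0\phi_k|+\frac{2\lambda|\phi_k(o)|}{\gamma_k-\lambda}.$$

The hypothesis on $\mu^0$ says that $\sum_{k\ge2}(\mu^0\phi_k)^2\le\pi_o/1024$. By Cauchy–Schwarz and (15),

$$|\mu(o)-\nu(o)|\le\pi_o\sum_{k\ge2}|\phi_k(o)||d_k|\le\pi_o\Big(\frac1{32}+\frac2{63}\Big)<\frac{\pi_o}{15}. \tag{16}$$

The same bound holds for the pair $(\mu P,\nu P)$.

*Step 2: $\max\{\nu(o),(\nu P)(o)\}\ge\pi_o/8$.* This is clear if $\nu=\pi$. Otherwise $\nu$ is $\delta_o$ times a product of copies of $P$ and $P'$. Then $\nu=\mathbb E[\delta_oQ^Z]$, where $Z$ is a sum of independent Bernoulli variables with means $1-p$ or $(1-p)/(1-p/2)$. By reversibility, $Q^n(o,o)\ge\pi_o$ for even $n$. Hence

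$$\nu(o)\ge\pi_o\Pr(Z\text{ even}),\qquad(\nu P)(o)\ge(1-p)\pi_o\Pr(Z\text{ odd}).$$

If $p\ge3/4$, all the means are at most $1/2$, so $\mathbb E(-1)^Z\ge0$ and the first bound is at least $\pi_o/2$. If $p<3/4$, one of the two bounds is at least $\pi_o/8$.

Steps 1 and 2 give (14). Given the user's past acceptance indicators, its acceptance probability is therefore $p\mu(o)\cdot\lambda/(p\mu(o))=\lambda$ in a hub slot and $p/2$ in a network slot. These values are deterministic, so the user's indicators are independent. Different users are handled with independent trajectories and independent coins. ∎

### B. Proof of Lemma 2

Put $u_m=\nabla F_m(x)-\nabla F_m(x')$. Since $\lfloor\kappa_1/2\rfloor\ge\kappa_1/3$, a reply of user $m$ has mean $u_m$ and variance at most $6\sigma^2/\kappa_1$. By Lemma 1, the $n_m$ are independent ${\rm Bin}(\ell,r)$ variables, independent of the past. So (5) is unbiased, and its variance is at most

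$$\frac1{M^2}\sum_m\Big(\frac{1-\rho}\rho\|u_m\|^2+\frac{6\sigma^2}{\kappa_1\rho^2}\,\mathbb E\frac{\mathbf 1\{n_m\ge1\}}{n_m}\Big).$$

For the first term, use $(1-\rho)/\rho\le1/(e^{r\ell}-1)$ and (A2). For the second,

$$\mathbb E\frac{\mathbf 1\{n_m\ge1\}}{n_m}\le2\,\mathbb E\frac{\mathbf 1\{n_m\ge1\}}{n_m+1}=\frac{2\Pr({\rm Bin}(\ell+1,r)\ge2)}{(\ell+1)r}\le\frac{2\rho^2}{\ell r}.$$

The last step holds because two successes in $\ell+1$ trials force two independent geometric waiting times to be at most $\ell$. This proves (7). For $v_0$, take $u_m=\nabla F_m(w^0)$. ∎

### C. Proof of Lemma 3

*Running time.* For every $a>0$, summing two geometric series gives

$$\sum_{h\ge0}\omega(\tau_h/a)\le\frac2{1-2^{-1/2}}<7. \tag{17}$$

The quantity inside the ceiling in (6) is at least $2^{h/2}\tau\ge1$, so rounding at most doubles it. Level $h$ is used at most $S/2^h$ times. Step 3 therefore takes at most

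$$\sum_h\frac S{2^h}\big(2\ell_h+2\kappa_2\mathbf 1\{\tau_h\ge\kappa_2\}\big)\le84S\tau+4S\tau$$

rounds. This is at most $B/2$ if $S>1$, and Step 3 is empty if $S=1$. Step 2 also takes at most $B/2$ rounds.

*Error.* Put $x_S=x_{S-1}-\eta v_{S-1}$ and $Y=\sum_{s<S}\mathbb E\|x_{s+1}-x_s\|^2$. Let $h(s)$ be the level of step $s$, and let $V_s$ be the mean squared error of $z_s$.

The error $v_s-\nabla f(x_s)$ is the sum of the measurement errors along the chain $s,\ s-2^{h(s)},\ \dots,\ 0$. These errors are orthogonal by Lemma 2. An index $s'\ge1$ lies on this chain exactly when $s'\le s<s'+2^{h(s')}$. Thus

$$\sum_{s<S}\mathbb E\|v_s-\nabla f(x_s)\|^2\le SV_0+\sum_{s=1}^{S-1}2^{h(s)}V_s.$$

The intervals $[s-2^h,s)$ with $h(s)=h$ are disjoint. By Cauchy–Schwarz, $\sum_{s:h(s)=h}\mathbb E\|x_s-x_{s-2^h}\|^2\le2^hY$. Inserting (7) gives

$$\sum_{s<S}\mathbb E\|v_s-\nabla f(x_s)\|^2\le SV_0+L^2AY+\frac{12S\sigma^2}{M\kappa_1}\sum_h\frac1{r_h\ell_h}. \tag{18}$$

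Smoothness and the polarization identity give

$$f(x_{s+1})\le f(x_s)-\frac\eta2\|\nabla f(x_s)\|^2-\frac{1-\eta L}{2\eta}\|x_{s+1}-x_s\|^2+\frac\eta2\|v_s-\nabla f(x_s)\|^2.$$

Sum over $s$, take expectations and apply (18). The coefficient of $Y$ is $-(1-\eta L-\eta^2L^2A)/(2\eta)$, which is nonpositive for our choice of $\eta$. Dividing by $\eta S/2$ gives (8). ∎

### D. Proof of Theorem 1

If $\Phi(H,H)\ge L\Delta$, take $\tau=B$. The output is then $w^0$, and $\|\nabla f(w^0)\|^2\le2L\Delta$.

Otherwise $\sigma^2/(pMT)\le L\Delta$. Step 2 uses at least $B/3$ slots, so Lemma 2 gives

$$V_0\le\frac{G_0^2}{M(e^{pB/6}-1)}+72\sqrt{\frac{L\Delta\sigma^2}{pMT}}.$$

Next we bound $M\tau^2A=\sum_h\tau_h^2/(e^{r_h\ell_h}-1)$. From $e^y-1\ge\max\{y,y^5/120\}$ we obtain

$$\frac{z^2}{e^{z\omega(z)}-1}\le120\,\omega(z)\qquad(z>0). \tag{19}$$

- At a network level, $r_h\ell_h\ge z\omega(z)$ with $z=p\tau_h/2$. By (17) and (19), these levels contribute at most $840(2/p)^2$.
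- If $\bar\kappa=1/\lambda$, the same argument with $z=\lambda\tau_h$ bounds the hub levels by $840\bar\kappa/\lambda$.
- If $\bar\kappa=\kappa_2$, every hub level has $\tau_h<\bar\kappa$. It contributes at most $\tau_h^2/(\lambda\ell_h)\le(\bar\kappa/\lambda)\,\omega(\tau_h/\bar\kappa)$, for a total of at most $7\bar\kappa/\lambda$.

Moreover, $\sum_h1/\ell_h\le4/\tau$ and $S\ge B/(352\tau)$.

For $\tau\ge\kappa_2$ there are no hub levels, and (8) gives

$$\theta\lesssim\frac{L\Delta}B\Big(\tau+\frac1{p\sqrt M}\Big)+\frac{\sigma^2}{pM\kappa_1\tau}+V_0.$$

Taking $\tau=\max\{\kappa_2,\sqrt{\sigma^2B/(pM\kappa_1L\Delta)}\}$ yields (10) with the first entry of the minimum in (9).

For any $\tau\ge1$, all rates are at least $\lambda$, and (8) gives

$$\theta\lesssim\frac{L\Delta}B\Bigg(\tau+\frac1{p\sqrt M}+\sqrt{\frac{H\min\{\kappa_2,H\}}M}\Bigg)+\frac{H\sigma^2}{M\kappa_1\tau}+V_0.$$

Taking $\tau=\max\{1,\sqrt{H\sigma^2B/(M\kappa_1L\Delta)}\}$ yields the second entry. We use the better of the two choices. ∎

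### E. Proof of Lemma 4

*Step 1: Construction.* Put $J=\lceil2I\rceil+1\le4I$. Let $n=64k$ in case (a) and $n=64k\kappa_1$ in case (b). The variable is $x=(x_1,\dots,x_J)$ with $x_j\in\mathbb R^{nD}$, where $D$ is chosen in Step 4. The starting point is $0$.

For $j\le J$ and $a\le n$, let $e_{j,a}\in\mathbb R^{nD}$ be supported on the $a$-th group of $D$ coordinates, with independent uniform entries $\pm D^{-1/2}$. The vector $\bar e_j=n^{-1/2}\sum_ae_{j,a}$ has unit norm. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define

$$q(z)=\sqrt{1+\|z\|^2},\qquad\varrho(z)=z/q(z),\qquad y_j=\langle\bar e_j,\varrho(x_j)\rangle,$$

$$\psi_0=1,\qquad\psi_j=\psi(y_j),\qquad\chi_j=\psi_{j-1}\prod_{i=j}^J(1-\psi_i).$$

For $a\le n$ and $\alpha\in[0,2]$, let

$$\varphi(x)=\sum_{j=1}^J\Big(\frac{q(x_j)}4-\psi_{j-1}(1+y_j)\Big),$$

$$\varphi_{a,\alpha}(x)=\varphi(x)-\sum_{j=1}^J\chi_j\big\langle\alpha\sqrt n\,e_{j,a}-\bar e_j,\varrho(x_j)\big\rangle.$$

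We use four properties, in which $C_1\ge1$ is an absolute constant.

- **(P1)** $\varphi(0)-\inf\varphi\le2J$.
- **(P2)** If $y_J<1/2$, then $\|\nabla\varphi(x)\|\ge1/8$.
- **(P3)** $\|\nabla^2\varphi\|\le C_1$ and $\|\nabla\varphi\|\le C_1\sqrt J$. Both $\|\nabla^2\varphi_{a,\alpha}\|$ and $\|\nabla\varphi_{a,\alpha}-\nabla\varphi\|$ are at most $C_1\sqrt n$.
- **(P4)** Let $\varphi^{(j)}_{a,\alpha}$ be obtained by replacing $\psi_j,\dots,\psi_J$ with $0$. It involves only $e_{j,a}$ and the vectors $e_{i,\cdot}$ with $i<j$. It equals $\varphi_{a,\alpha}$ on the open set $O_j=\{y_i<1/4\text{ for all }i\ge j\}$.

Property (P1) follows from $q\ge1$ and $|y_j|\le1$. For (P4), the replacement gives $\chi_j=\psi_{j-1}$, so the two terms containing $\bar e_j$ cancel. All terms containing later hidden vectors vanish.

*Step 2: Proof of (P2).* Let $j$ be the first index with $y_j<1/2$, so that $\psi_{j-1}=1$. Dropping the index $j$, we have $\nabla y=(\bar e-y\varrho)/q$. Since $\psi'\ge0$, the $j$-th block of $\nabla\varphi$ is

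$$g=\tfrac14\varrho-\zeta(\bar e-y\varrho)\qquad\text{for some }\zeta\ge1/q.$$

Note that $y^2\le\|\varrho\|^2=1-q^{-2}$. There are three cases.

- If $q\le2$, then $\zeta\ge1/2$ and $y^2\le3/4$. Thus $-\langle g,\bar e\rangle=\zeta(1-y^2)-y/4$ is at least $1/8$ for $y\le0$, and at least $1/4$ for $0<y<1/2$.
- If $q>2$ and $y\le0$, then $\langle g,\varrho\rangle=\frac14\|\varrho\|^2-\zeta y(1-\|\varrho\|^2)\ge3/16$.
- If $q>2$ and $0<y<1/2$, the component of $g$ orthogonal to $\bar e$ has norm $(\frac14+\zeta y)\sqrt{\|\varrho\|^2-y^2}\ge1/(4\sqrt2)$.

*Step 3: Proof of (P3).* We have $\|\nabla q\|,\|\nabla^2q\|\le1$. For $\|e\|\le1$, the map $\langle e,\varrho(\cdot)\rangle$ has value and gradient norm at most $1$, and Hessian norm at most $6$. Suppose that a function $\Gamma$ of two such quantities per block has first partial derivatives and Hessian norm $O(1)$. By the chain rule and the block structure, the composite function of $x$ has Hessian norm $O(1)$ and gradient norm at most $\sqrt2\|\nabla\Gamma\|$.

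The function $\sum_j\psi_{j-1}(1+y_j)$ has bounded partial derivatives in $y$ and a tridiagonal Hessian with bounded entries. This proves the claims about $\varphi$.

Next, $\varphi-\varphi_{a,\alpha}=3\sqrt n\,\Gamma(y,z)$, where

$$\Gamma(y,z)=\sum_j\chi_jz_j,\qquad z_j=\frac{\langle\alpha\sqrt n\,e_{j,a}-\bar e_j,\varrho(x_j)\rangle}{3\sqrt n}\in[-1,1].$$

Toss independent coins $0,\dots,J$, where coin $i$ shows heads with probability $\psi_i$. Let $\iota$ be the last head, and put $z_{J+1}=0$. Then $\Gamma=\mathbb E z_{\iota+1}$, which is affine in each $\psi_i$. Coin $i$ matters only if all later coins show tails. Hence, for $i<l$,

$$\Big|\frac{\partial\Gamma}{\partial\psi_i}\Big|\le2\prod_{t>i}(1-\psi_t),\qquad\Big|\frac{\partial^2\Gamma}{\partial\psi_i\partial\psi_l}\Big|\le2\prod_{t>i,\,t\ne l}(1-\psi_t).$$

Since $\psi\ge0$, we have $\psi'^2\le C_2\psi$ with $C_2=2\|\psi''\|_\infty$. Also,

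$$\sum_i\psi_i\prod_{t>i}(1-\psi_t)\le1,\qquad\sum_{i<l}\psi_i\psi_l\prod_{t>i,\,t\ne l}(1-\psi_t)\le1,$$

because the summands are the probabilities that the last head is $i$, or that the last two heads are $i$ and $l$.

It follows that $\|\nabla_y\Gamma\|^2\le4C_2$, and that the off-diagonal part of $\nabla_y^2\Gamma$ has squared Frobenius norm at most $8C_2^2$. The diagonal entries are at most $C_2$ in absolute value. Finally, $\Gamma$ is linear in $z$ with $\|\nabla_z\Gamma\|\le1$. Its mixed Hessian maps a unit vector $z'$ to $\nabla_y\Gamma(y,z')$, which has norm at most $2\sqrt{C_2}$. Thus $\|\nabla\Gamma\|$ and $\|\nabla^2\Gamma\|$ are $O(1)$, and (P3) follows.

*Step 4: At most one block is learned per interval.* The instances are as follows.

- In case (a), split the users into $n$ groups of sizes $M_a\in\{\lfloor M/n\rfloor,\lceil M/n\rceil\}$. Users in group $a$ hold $\varphi_{a,\alpha}$ with $\alpha=M/(nM_a)\le2$, and their gradients are exact. The average loss is $\varphi$.
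- In case (b), every user holds $\varphi$. Each query returns $\nabla\varphi_{a,1}$ for a fresh uniform index $a$, which is unbiased.

By Markov's inequality, the plan has at most $J-1$ intervals with probability at least $1/2$. Fix such trajectories, together with the protocol's random seed and all sample indices. Only the hidden vectors remain random. Queries that do not belong to an upload cannot affect the output, so we ignore them.

Consider a surrogate run in which queries in the $j$-th interval are answered using $\varphi^{(j)}_{a,\alpha}$. By (P4) and thinness, each such query $x$ is a function of the vectors $e_{i,\cdot}$ with $i<j$ and of $\{e_{j,a}:a\in\mathcal S\}$, for a fixed set $\mathcal S$ with $|\mathcal S|\le n/64$. Therefore

$$y_j\le\frac18+\frac1{\sqrt n}\sum_{a\notin\mathcal S}\langle e_{j,a},\varrho(x_j)\rangle.$$

Given $x$, the last term is a sum of independent signs whose squared coefficients total at most $1/(nD)$. By Hoeffding's inequality, it reaches $1/8$ with probability at most $e^{-nD/128}$. The same estimate, with $\mathcal S$ empty, applies to $y_i$ for $i>j$. It also applies to $y_J$ at the output, which does not depend on the vectors $e_{J,\cdot}$.

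Choose $D$ so that $(MTJ+1)e^{-nD/128}\le1/2$. With probability at least $1/2$, every query of the $j$-th interval lies in $O_j$ for all $j$, and the output has $y_J<1/4$. On this event the true run equals the surrogate run, by (P4) and induction over the queries. By (P2), the output $\hat x$ of the true run satisfies $\mathbb E\|\nabla\varphi(\hat x)\|^2\ge1/256$, where the expectation is over all randomness. Some fixed choice of the hidden vectors satisfies the same inequality.

*Step 5: Scaling.* Replace each function $F$ above by $w\mapsto(\epsilon^2/\Lambda)F(\Lambda w/\epsilon)$. This multiplies gradients by $\epsilon$ and Hessians by $\Lambda$. For a small absolute constant $c$, take

$$\text{(a)}\ \ \Lambda=\frac L{C_1\sqrt n},\quad\epsilon^2=\frac{c\Lambda\Delta}J;\qquad\quad\text{(b)}\ \ \Lambda=\frac L{C_1},\quad\epsilon^2=c\min\Big\{\frac{\Lambda\Delta}J,\frac{\sigma^2}n\Big\}.$$

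(Case (b) is trivial if $\sigma=0$.) Properties (P1) and (P3) give (A1)–(A3). At every point, $\|\nabla F_m\|^2$ is at most $2C_1^2\epsilon^2(J+n)$ in case (a) and $C_1^2\epsilon^2J$ in case (b). Both are at most $\sqrt M\,L\Delta$ for small $c$, using $n\le M$ in case (a). Hence $\theta^\star\ge\epsilon^2/256$, which proves both claims. ∎

### F. Proof of Theorem 2

We apply Lemma 4 to four plans.

*Plan 1.* Single rounds form a $1$-thin plan with $I=B$. So $\theta^\star\gtrsim L\Delta/B$.

*Plan 2.* Close an interval at the end of the first round in which its total number of uploads reaches $k$. Distinct uploads of one round do not precede each other, so the plan is $k$-thin in uploads. We may take $I=1+pMB/k$. With $k=\lfloor M/64\rfloor$ and $pB\ge1$, Lemma 4(a) gives

$$\theta^\star\gtrsim\frac{L\Delta}{p\sqrt MB}.$$

*Plan 3.* Let $U_{i,b}\sim{\rm Bin}(M,p\pi_i)$ be the number of uploads to AP $i$ in round $b$. Close an interval at every cloud exchange, and also when the sum of $\max_iU_{i,b}$ over the interval reaches $k$. This plan is $k$-thin in uploads. By Jensen's inequality,

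$$\mathbb E\max_iU_{i,b}\le\ln\sum_i\mathbb Ee^{U_{i,b}}\le\ln N+\frac{(e-1)M}{H_0}\le\frac{3M}{H_0},$$

so we may take $I=R+3MB/(H_0k)$. Let $k=\lfloor\min\{M\kappa_2/H_0,M/64\}\rfloor\ge1$. Then $I\le4MB/(H_0k)$, and Lemma 4(a) gives

$$\theta^\star\gtrsim\frac{L\Delta}B\sqrt{\frac{H_0\min\{\kappa_2,H_0\}}M}. \tag{20}$$

*Noise terms.* For every $k$, Plans 2 and 3 have $I=I_0+W/k$, where $(I_0,W)$ equals $(1,pMB)$ and $(R,3MB/H_0)$ respectively. In both cases $W\ge B$. Put $k_*=\sqrt{\sigma^2W/(\kappa_1L\Delta)}$. If $k_*\ge1$, Lemma 4(b) with $k=\lfloor k_*\rfloor$ gives

$$\theta^\star\gtrsim\min\Bigg\{\frac{L\Delta}{I_0},\sqrt{\frac{L\Delta\sigma^2}{\kappa_1W}}\Bigg\}. \tag{21}$$

If $k_*<1$, the square root equals $k_*L\Delta/W\le L\Delta/B$, so (21) follows from Plan 1.

Adding these five lower bounds, and using $\min\{x,y+z\}\le y+\min\{x,z\}$, proves the first claim.

*Plan 4.* Assume (11). It remains to prove (20) with $H$ in place of $H_0$. If $H<1024$, this follows from Plan 1. Otherwise put $t=\lfloor\min\{\kappa_2,H/1024\}\rfloor\ge1$, so that $2t+1\ge t_{\rm rel}$.

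Let $\rho_i$ be the probability that a given user uploads to AP $i$ during $t$ given consecutive rounds. Clearly $\rho_i\le tp\pi_i$. Every $l\ge2$ has $\beta_l^{2t+1}\le1/2$, so

$$\sum_{b=0}^{2t}P^b(i,i)\ge\pi_i\sum_{l\ge2}\phi_l(i)^2\,\frac{1-\beta_l^{2t+1}}{1-\beta_l}\ge\frac{\pi_i\,t_{\rm hit}(i)}2.$$

A user makes $3t\pi_i$ visits to $i$ in $3t$ rounds on average. The strong Markov property at the first visit therefore gives $3t\pi_i\ge\rho_i\pi_it_{\rm hit}(i)/2$. Combining the two bounds on $\rho_i$,

$$\rho_i\le\frac{7t}{t_{\rm hit}(i)+1/(p\pi_i)}\le\frac{7t}{H-t_{\rm rel}}\le\frac{8t}H.$$

Split each cloud period into $\lceil\kappa_2/t\rceil$ windows of at most $t$ rounds, which gives at most $2B/t$ windows. Put $k=\lceil15Mt/H\rceil\le16Mt/H\le M/64$. Call a window *bad* if some AP receives uploads from at least $k$ distinct users in it. Since users are independent, the exponential Markov inequality gives

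$$\Pr(\text{bad})\le N\exp\big(8(e-1)Mt/H-k\big)\le Ne^{-Mt/H}\le N(eN)^{-t}\le1/t.$$

Keep each good window as an interval, and split each bad window into single rounds. This plan is $k$-thin in users and has at most $4B/t$ intervals in expectation. Lemma 4(a) gives

$$\theta^\star\gtrsim\frac{L\Delta\,t}{B\sqrt k}\gtrsim\frac{L\Delta}B\sqrt{\frac{H\min\{\kappa_2,H\}}M}.\qquad∎$$
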